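\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Dom}{\mathrm{Dom}}
\newcommand{\BV}{\mathrm{BV}}
\newcommand{\step}[2]{\medskip\noindent\textrm{#1.} \textit{#2}\par\smallskip}

\begin{document}

\title{A Short Proof of Existence and Uniqueness for Stochastic Delay
Variational Inequalities with Lipschitz Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Diomande and Maticiuc on existence,
uniqueness and moment bounds for
\[
dX(t)+\partial\varphi(X(t))\,dt\ni b(t,X(t),Y(t),Z(t))\,dt
+\sigma(t,X(t),Y(t),Z(t))\,dW(t)
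\]
in $\R^d$, where $Y$ and $Z$ are a distributed and a pointwise delay of $X$.
The function $\varphi$ is convex and lower semicontinuous, its domain has
interior points, the coefficients are Lipschitz and the initial path is square
integrable.

The only estimate we need for the penalized problems is a pathwise bound on
their variation. Helly's theorem then gives a pointwise limit, and the
variational inequality itself shows that this limit has no jumps. No result on
the Skorokhod problem or on multivalued evolution equations is assumed.
\end{abstract}

\textbf{AMS Classification subjects}: 60H10, 34K50, 49J40.\smallskip

\textbf{Keywords or phrases}: Stochastic variational inequality; Delay;
Skorokhod problem; Helly's theorem.

\section{Introduction}

A system with memory whose state must remain in a convex set can be described
by the stochastic delay variational inequality
\begin{equation}\label{eq}
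\left\{
\begin{array}{l}
dX(t)+\partial\varphi(X(t))\,dt\ni b(t,X(t),Y(t),Z(t))\,dt\smallskip\\
\hspace{11em}+\,\sigma(t,X(t),Y(t),Z(t))\,dW(t),\quad t\in(s,T],\smallskip\\
X(t)=\xi(t-s),\quad t\in[s-\delta,s].
\end{array}
\right.
\end{equation}
Here $\partial\varphi$ is the subdifferential of a convex function,
$\delta\geq0$, $\lambda\in\R$ and
\[
Y(t)=\int_{-\delta}^{0}e^{\lambda r}X(t+r)\,dr,\qquad Z(t)=X(t-\delta).
\]
For instance, if $\varphi$ is $0$ on a closed convex set and $+\infty$ outside
it, then (\ref{eq}) is a delay equation with normal reflection at the boundary.

Diomande \& Maticiuc \cite[Theorem 8]{DM} proved that (\ref{eq}) has a unique
solution, with second and fourth moment bounds, for Lipschitz coefficients and
a lower semicontinuous $\varphi$ whose domain has interior points. Our purpose
is to prove this theorem by a simpler argument. The optimal control results of
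\cite{DM} are not considered here.

We know of two earlier routes. The one taken in \cite{DM} comes from Asiminoaei
\& R\u{a}\c{s}canu \cite{AR}. It replaces $\varphi$ by its Moreau--Yosida
regularization $\varphi_\epsilon$ and shows that the penalized solutions
$X_\epsilon$ form a Cauchy family. This rests on the bound
$\E\sup_t|\nabla\varphi_\epsilon(X_\epsilon(t))|^4\leq C\epsilon^{-7/2}$, which
requires an It\^o-type inequality for $\varphi_\epsilon^2$ and a reduction to
better initial data.

The other route goes back, for reflection in convex sets, to Tanaka \cite{Ta}.
One solves the deterministic Skorokhod problem
\begin{equation}\label{SP}
x+k=m,\qquad dk\in\partial\varphi(x)\,dt,\qquad k(0)=0,
\end{equation}
for every continuous input $m$, and then iterates. Ma \& Qiao \cite{MQ} carry
out such an iteration for path-dependent coefficients, quoting the solvability
of the equation with frozen coefficients. The difficulty then lies in
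(\ref{SP}), which was solved for maximal monotone operators by
R\u{a}\c{s}canu \cite{Ra} and C\'epa \cite{Ce}; see also Pardoux \&
R\u{a}\c{s}canu \cite[Chapter 4]{PR}. The usual argument has two stages.
Regular inputs are treated by penalization or by the theory of monotone
evolution equations. Then $m$ is approximated by regular inputs, and an
equicontinuity or Cauchy estimate makes the solutions converge uniformly. Both
stages can be seen, in an oblique setting, in \cite[Theorem 2]{GRR}.

In both routes much of the work goes into obtaining \emph{uniform} convergence.
It is used to pass to the limit in $\int\langle x,dk\rangle$ and to make the
limit continuous. We follow the second route and show that neither purpose
requires it. First,
\[
\int_\alpha^\beta\langle x,dk\rangle=\int_\alpha^\beta\langle m,dk\rangle
-\tfrac12|k(\beta)|^2+\tfrac12|k(\alpha)|^2 ,
\]
and the right side is stable under \emph{pointwise} convergence of functions
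$k$ with uniformly bounded variation. Second, the limiting inequality says that
a jump of $x$ cannot increase the distance to any point of
$\overline{\Dom(\varphi)}$. The point from which the jump starts is such a
point, so there is no jump. Thus (\ref{SP}) is solved with one estimate and one
passage to the limit. We need no separate theory for regular inputs, no
equicontinuity or Cauchy estimate for the approximations, no bound on their
distance to the domain, and no approximation of the initial data.

The simplification lies in these two observations, which make up steps B and C
below. The other ingredients are known. Bounding the variation by means of an
interior ball, the fixed point scheme, and the estimates of Lemma \ref{basic}
and Proposition \ref{ito} are standard in the subject \cite{Ta,Ra,Ce,PR}; we
include their proofs. Inequality (\ref{energy}) is a version, for continuous
inputs, of the integral inequalities of B\'enilan and Brezis for weak solutions
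(see \cite[Chapter III]{Br}). Compactness in $\BV$ is a customary tool for
sweeping processes \cite{MM}. In that setting Krej\v{c}\'{\i}, Monteiro \&
Recupero \cite{KMR} also work with discontinuous solutions and deduce
continuity afterwards. Topologies weaker than the uniform one are applied to
penalized reflected equations in \cite{BMZ}.

Section 2.1 contains the assumptions, two a priori estimates and the statement
of the theorem. Section 2.2 contains its proof.

\section{Existence and uniqueness for the delay equation}

\subsection{Notation, assumptions and a priori estimates}

Fix $s\in[0,T)$ and a complete probability space with a filtration
$(\mathcal F_t)_{t\geq s}$ containing the null sets. Put
$\mathcal F_t=\mathcal F_s$ for $t<s$. Let $W$ be an $n$-dimensional
$(\mathcal F_t)$-Brownian motion. For a path $x$, let $\|x\|_t$ be the supremum
of $|x(r)|$ over all $r\leq t$ at which $x$ is defined, and let
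$\|\xi\|=\sup_{[-\delta,0]}|\xi|$. The total variation of $k$ is $\|k\|_{\BV}$.
Integrals against $dk$ are Riemann--Stieltjes integrals, and matrices carry the
Euclidean norm. We write $\Dom(\varphi)=\{\varphi<+\infty\}$ and
$D=\overline{\Dom(\varphi)}$.

The hypotheses are those of \cite{DM}, except that we omit their condition
$\E\varphi(\xi(0))<\infty$.

\begin{itemize}
\item[$(\mathrm H_1)$] $\varphi:\R^d\to[0,+\infty]$ is convex and lower
semicontinuous, $\varphi(0)=0$, and $0$ is an interior point of
$\Dom(\varphi)$.

\item[$(\mathrm H_2)$] $b:[0,T]\times\R^{3d}\to\R^d$ and
$\sigma:[0,T]\times\R^{3d}\to\R^{d\times n}$ are continuous. There are
constants $\ell,\kappa$ such that, for all $t$, $v=(x,y,z)$ and
$\hat v=(\hat x,\hat y,\hat z)$,
\begin{gather*}
|b(t,v)-b(t,\hat v)|+|\sigma(t,v)-\sigma(t,\hat v)|
\leq\ell\,(|x-\hat x|+|y-\hat y|+|z-\hat z|),\\
|b(t,0)|+|\sigma(t,0)|\leq\kappa .
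\end{gather*}

\item[$(\mathrm H_3)$] $\xi$ is an $\mathcal F_s$-measurable random element of
$\mathcal C([-\delta,0];D)$ with $\E\|\xi\|^2<\infty$.
\end{itemize}

A convex function on $\R^d$ is continuous in the interior of its domain, so we
can fix $\rho>0$ with
\begin{equation}\label{ball}
\varphi(u)\leq1\quad\text{whenever }|u|\leq\rho .
\end{equation}
For a continuous path $x$ on $[s-\delta,T]$ put
\[
b^x(t)=b\Big(t,\,x(t),\int_{-\delta}^0e^{\lambda r}x(t+r)\,dr,\,x(t-\delta)\Big),
\]
and define $\sigma^x$ in the same way. Let $\lambda^-=\max(-\lambda,0)$ and
$L=\ell(2+\delta e^{\lambda^-\delta})$. The delay enters the proof only through
the following consequences of $(\mathrm H_2)$:
\begin{equation}\label{lip}
\begin{gathered}
|b^x(t)-b^{\hat x}(t)|+|\sigma^x(t)-\sigma^{\hat x}(t)|\leq L\|x-\hat x\|_t,\\
|b^x(t)|+|\sigma^x(t)|\leq\kappa+L\|x\|_t .
\end{gathered}
\end{equation}

Besides It\^o's formula and the Burkholder--Davis--Gundy inequality, we use two
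textbook facts.

\begin{itemize}
\item \emph{Moreau--Yosida regularization} \cite[Chapter II]{Br}. For
$j=1,2,\dots$ the function
$\varphi_j(x)=\inf_v\{\varphi(v)+\frac j2|x-v|^2\}$ is convex and
differentiable, and its gradient is Lipschitz. Moreover
$0\leq\varphi_j\uparrow\varphi$ pointwise.

\item \emph{Helly's theorems} \cite[Chapter VIII]{Na}. Let $k_j:[0,T]\to\R^d$
satisfy $k_j(0)=0$ and $\sup_j\|k_j\|_{\BV}<\infty$. Then a subsequence
converges at every point to a function $k$ of bounded variation. Along this
subsequence,
$\int_\alpha^\beta\langle y,dk_j\rangle\to\int_\alpha^\beta\langle y,dk\rangle$
for every continuous $y$ and all $0\leq\alpha\leq\beta\leq T$.
\end{itemize}

Let $x,k:[s,T]\to\R^d$ be continuous, with $k$ of bounded variation. As in
\cite{DM}, the notation $dk\in\partial\varphi(x)\,dt$ means that, for all
$u\in\R^d$ and $s\leq\alpha\leq\beta\leq T$,
\begin{equation}\label{VI}
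\int_\alpha^\beta\langle u-x(r),dk(r)\rangle+\int_\alpha^\beta\varphi(x(r))\,dr
\leq(\beta-\alpha)\varphi(u).
\end{equation}

\begin{definition}\label{sol}
A solution of (\ref{eq}) is a pair $(X,K)$ of continuous adapted processes on
$[s-\delta,T]$ such that
\[
\E\Big[\|X\|_T^2+\|K\|_T^2+\|K\|_{\BV}+\int_s^T\varphi(X(r))\,dr\Big]<\infty
\]
and, almost surely,
\begin{itemize}
\item[$(i)$] $X(t)=\xi(t-s)$ and $K(t)=0$ for $t\in[s-\delta,s]$;
\item[$(ii)$] $X(t)+K(t)=\xi(0)+\int_s^tb^X(r)\,dr+\int_s^t\sigma^X(r)\,dW(r)$
for $t\in[s,T]$;
\item[$(iii)$] $X$ takes values in $D$, and $dK\in\partial\varphi(X)\,dt$ on
$[s,T]$.
\end{itemize}
\end{definition}

\begin{remark}
Definition 3 of \cite{DM} asks for the integrability of $\varphi(X)$ on all of
$[s-\delta,T]$. On $[s-\delta,s]$ this is the condition
$\E\int_{-\delta}^0\varphi(\xi(r))\,dr<\infty$ on the datum, which does not
follow from the hypotheses made there. We therefore require integrability on
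$[s,T]$. When $\xi$ satisfies that condition, the two definitions agree.
\end{remark}

We begin with three consequences of (\ref{VI}).

\begin{lemma}\label{basic}
Assume $(\mathrm H_1)$. If $dk\in\partial\varphi(x)\,dt$ and
$d\hat k\in\partial\varphi(\hat x)\,dt$, then for all $t\in[s,T]$:
\begin{itemize}
\item[$(a)$] $0\leq\int_s^t\varphi(x)\,dr\leq\int_s^t\langle x,dk\rangle$;
\item[$(b)$] $\rho\|k\|_{\BV}\leq T+\int_s^T\langle x,dk\rangle$;
\item[$(c)$] $\int_s^t\langle x-\hat x,dk-d\hat k\rangle\geq0$.
\end{itemize}
\end{lemma}

\begin{proof}
For $(a)$ take $u=0$ in (\ref{VI}). For $(b)$ take $u$ of length $\rho$ in the
direction of $k(\beta)-k(\alpha)$. By (\ref{ball}),
$\rho|k(\beta)-k(\alpha)|\leq\beta-\alpha+\int_\alpha^\beta\langle x,dk\rangle$,
and we sum over an arbitrary partition.

For $(c)$, on each interval $[\alpha,\beta]$ of a partition of $[s,t]$ let $u$
be the mean value of $\hat x$. Jensen's inequality gives
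$(\beta-\alpha)\varphi(u)\leq\int_\alpha^\beta\varphi(\hat x)\,dr$. Sum
(\ref{VI}) over the partition and let the mesh tend to zero. The mean values
converge uniformly to $\hat x$, so
\[
\int_s^t\langle\hat x-x,dk\rangle+\int_s^t\varphi(x)\,dr
\leq\int_s^t\varphi(\hat x)\,dr .
\]
Add the same inequality with the two pairs exchanged. The integrals of
$\varphi$ are finite by $(a)$, and they cancel.
\end{proof}

The next estimate will give both the contraction property and the moment
bounds.

\begin{proposition}\label{ito}
Let $V,H$ be continuous adapted $\R^d$-valued processes on $[s,T]$, with $H$ of
bounded variation. Suppose that $dV+dH=f\,dt+g\,dW$, where $f,g$ are
progressively measurable with square integrable paths, and that
$R(t):=\int_s^t\langle V,dH\rangle\geq0$ for all $t$. Then, for $q\geq1$ and
$t\in[s,T]$,
\[
\E\sup_{r\in[s,t]}\big(|V(r)|^2+2R(r)\big)^q
\leq C(q,T)\,\E\Big[|V(s)|^{2q}+\int_s^t(|f|+|g|)^{2q}\,dr\Big].
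\]
\end{proposition}

\begin{proof}
We may assume that the right side is finite. For $N>0$ put
\begin{gather*}
\tau=t\wedge\inf\{r\geq s:|V(r)|^2+2R(r)\geq N\},\\
S=\sup_{[s,\tau]}\,(|V|^2+2R),\qquad G=\int_s^t(|f|+|g|)^2\,dr .
\end{gather*}
Since $S\leq N+|V(s)|^2$, we have $\E S^q<\infty$. Since $R\geq0$, we have
$|V|^2\leq S$ on $[s,\tau]$. It\^o's formula for $|V|^2$ therefore gives
\[
S\leq|V(s)|^2+G+2\sqrt{TSG}
+2\sup_{r\in[s,\tau]}\Big|\int_s^r\langle V,g\,dW\rangle\Big| .
\]
The quadratic variation of the last integral at time $\tau$ is at most $SG$. By
the Burkholder--Davis--Gundy and Young inequalities,
\[
\E S^q\leq C\,\E\big[|V(s)|^{2q}+G^q+(SG)^{q/2}\big]
\leq\tfrac12\E S^q+C'\,\E\big[|V(s)|^{2q}+G^q\big].
\]
Subtract $\frac12\E S^q$, apply H\"older's inequality to $G$, and let
$N\to\infty$.
\end{proof}

Here is the theorem to be proved.

\begin{theorem}\label{main}
Assume $(\mathrm H_1)$--$(\mathrm H_3)$. Then (\ref{eq}) has exactly one
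solution $(X,K)$, up to indistinguishability. For every $q\geq1$ there is a
constant $C=C(\ell,\kappa,\delta,\lambda^-,T,q)$ such that, with $\rho$ as in
(\ref{ball}),
\begin{equation}\label{moments}
\E\Big[\|X\|_T^{2q}+\|K\|_T^{2q}+\big(\rho\|K\|_{\BV}\big)^q
+\Big(\int_s^T\varphi(X(r))\,dr\Big)^q\Big]\leq C\big(1+\E\|\xi\|^{2q}\big).
\end{equation}
\end{theorem}

\begin{remark}
The cases $q=1$ and $q=2$ give the two estimates of \cite[Theorem 8]{DM}. There
the constant is written $C(\ell,\kappa,\delta,T)$, leaving out its dependence
on $\varphi$ and, when $\lambda<0$, on $\lambda$. Neither dependence can be
removed. To see this, let $s=0$ and $d=n=1$. If $b=0$, $\sigma=1$, $\xi=0$ and
$\varphi$ is the convex indicator of $[-\rho,\rho]$, It\^o's formula gives
$T\leq\rho^2+2\rho\,\E\|K\|_{\BV}$, so $\E\|K\|_{\BV}\to\infty$ as $\rho\to0$.
If $b=y$, $\sigma=0$, $\xi=1$, $\varphi=0$ and $\delta>0$, then
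$X(T)\geq T\int_{-\delta}^0e^{\lambda r}dr\to\infty$ as $\lambda\to-\infty$.
\end{remark}

\subsection{Proof of Theorem \ref{main}}

After a shift of time, $s=0$. In steps A--C we fix a continuous function
$m:[0,T]\to\R^d$ with $m(0)\in D$. We show that (\ref{SP}) has exactly one
solution $(x,k)$ with $k$ continuous and of bounded variation, and that $x$
takes values in $D$. Step D returns to the stochastic equation.

\step{A}{A bound on the variation}

Since $\nabla\varphi_j$ is Lipschitz, the ordinary differential equation
\begin{equation}\label{ode}
k_j'=\nabla\varphi_j(m-k_j),\qquad k_j(0)=0,
\end{equation}
has a unique $C^1$ solution on $[0,T]$. As $\varphi_j$ is convex and
$\varphi_j\leq\varphi$, at every time we have
\begin{equation}\label{convex}
\langle u-m+k_j,\,k_j'\rangle+\varphi_j(m-k_j)\leq\varphi(u)
\qquad\text{for all }u\in\R^d .
\end{equation}
Fix a $C^1$ function $p$ with $\|m-p\|_T\leq\rho/2$, and put $w_j=p-k_j$. At a
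given time choose $u=m-p+\frac\rho2e$, where $e$ is a unit vector with
$\langle e,k_j'\rangle=|k_j'|$. Then $|u|\leq\rho$, so (\ref{ball}) and
(\ref{convex}) give $\frac\rho2|k_j'|-\langle w_j,k_j'\rangle\leq1$. Because
$k_j'=p'-w_j'$, it follows that
\[
\rho|k_j'|+\big(|w_j|^2\big)'\leq2+2\langle w_j,p'\rangle\leq2+|p'|^2+|w_j|^2 .
\]
Multiplying by $e^{-t}$ and integrating, we obtain a bound independent of $j$:
\[
\rho\,e^{-T}\|k_j\|_{\BV}\leq|p(0)|^2+\int_0^T\big(2+|p'|^2\big)\,dt .
\]

\step{B}{The pointwise limit}

By Helly's theorem, a subsequence of $(k_j)$ converges at every point to a
function $k$ of bounded variation, with $k(0)=0$. Put $x=m-k$. Each $\varphi_i$
is continuous and $\varphi_j\geq\varphi_i$ for $j\geq i$. Hence, along the
subsequence,
\[
\liminf_j\varphi_j\big(m(r)-k_j(r)\big)\geq\sup_i\varphi_i(x(r))=\varphi(x(r))
\qquad\text{for every }r .
\]
Integrate (\ref{convex}) over $[\alpha,\beta]$ with $u$ fixed, using
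$\langle k_j,k_j'\rangle=\frac12(|k_j|^2)'$. Helly's convergence theorem and
Fatou's lemma then give
\begin{equation}\label{energy}
\int_\alpha^\beta\langle u-m,dk\rangle
+\tfrac12|k(\beta)|^2-\tfrac12|k(\alpha)|^2
+\int_\alpha^\beta\varphi(x)\,dr\leq(\beta-\alpha)\varphi(u)
\end{equation}
for all $u\in\R^d$ and all $0\leq\alpha\leq\beta\leq T$.

\step{C}{The limit has no jumps}

The one-sided limits $x(t\pm)=m(t)-k(t\pm)$ exist, because $k$ has bounded
variation. Taking $u=0$ in (\ref{energy}) shows that
$\int_0^T\varphi(x)\,dr<\infty$. Thus $x(r)\in\Dom(\varphi)$ for almost every
$r$, and so $x(t-)\in D$ for every $t\in(0,T]$.

Let $u\in\Dom(\varphi)$ and $\alpha\leq t\leq\beta$. In (\ref{energy}), drop the
integral of $\varphi$, replace $m$ by the constant $m(t)$ and complete the
squares. Including the error made in this replacement, we get
\[
|m(t)-k(\beta)-u|^2\leq|m(t)-k(\alpha)-u|^2+2(\beta-\alpha)\varphi(u)
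+2\|k\|_{\BV}\max_{[\alpha,\beta]}|m-m(t)| .
\]
The last two terms tend to zero with $\beta-\alpha$. Taking first $\beta=t$,
$\alpha\uparrow t$ and then $\alpha=t$, $\beta\downarrow t$, we find
\begin{align}
|x(t)-u|&\leq|x(t-)-u|,&&0<t\leq T,\label{left}\\
|x(t+)-u|&\leq|x(t)-u|,&&0\leq t<T.\label{right}
\end{align}
By continuity in $u$, both inequalities hold for all $u\in D$. The choice
$u=x(t-)$ in (\ref{left}) gives $x(t)=x(t-)\in D$ for $t>0$. Also
$x(0)=m(0)\in D$. We may therefore choose $u=x(t)$ in (\ref{right}), which gives
$x(t+)=x(t)$. Hence $x$ and $k$ are continuous, and $x$ takes values in $D$.

For continuous $k$ of bounded variation,
$\frac12|k(\beta)|^2-\frac12|k(\alpha)|^2=\int_\alpha^\beta\langle k,dk\rangle$.
So (\ref{energy}) is exactly (\ref{VI}), and $(x,k)$ solves (\ref{SP}). If
$(\hat x,\hat k)$ is another solution, then $x-\hat x=\hat k-k$, and Lemma
\ref{basic}$(c)$ reads $-\frac12|k(t)-\hat k(t)|^2\geq0$. Thus the solution is
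unique.

The same reasoning applies to any subsequence of $(k_j)$. By uniqueness, the
whole sequence converges pointwise to $k$.

\step{D}{Fixed point and moment bounds}

Let $q\geq1$ be such that $\E\|\xi\|^{2q}<\infty$. The value $q=1$ qualifies,
and for values that do not qualify (\ref{moments}) is trivial. Let
$\mathcal S_q$ be the set of continuous adapted processes $U$ on $[-\delta,T]$
with $U=\xi$ on $[-\delta,0]$ and $\E\|U\|_T^{2q}<\infty$. It is a nonempty
complete metric space for the distance $(\E\|U-\hat U\|_T^{2q})^{1/(2q)}$. For
$U\in\mathcal S_q$ put
\[
M^U(t)=\xi(0)+\int_0^tb^U(r)\,dr+\int_0^t\sigma^U(r)\,dW(r).
\]
Let $(\Phi(U),K^U)$ be the pathwise solution of (\ref{SP}) with $m=M^U$,
extended by $(\xi,0)$ on $[-\delta,0]$. For this input each solution $k_j$ of
(\ref{ode}) is adapted, being the limit of its Picard iterates. Hence
$K^U=\lim_jk_j$ and $\Phi(U)$ are adapted.

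Apply Proposition \ref{ito} to $(V,H)=(M^U,0)$ and to $(V,H)=(\Phi(U),K^U)$. For
the second pair, $R\geq0$ by Lemma \ref{basic}$(a)$. Together with (\ref{lip})
this gives
\begin{multline}\label{growth}
\E\Big[\|\Phi(U)\|_t^{2q}+\|M^U\|_t^{2q}
+\Big(\int_0^t\langle\Phi(U),dK^U\rangle\Big)^q\Big]\\
\leq C\big(1+\E\|\xi\|^{2q}\big)+C\int_0^t\E\|U\|_r^{2q}\,dr ,
\end{multline}
where $C$ depends only on $L,\kappa,T,q$. In particular $\Phi$ maps
$\mathcal S_q$ into itself. Next apply the proposition to
$(\Phi(U)-\Phi(\hat U),\,K^U-K^{\hat U})$. Now $R\geq0$ by Lemma
\ref{basic}$(c)$, and (\ref{lip}) gives
\[
\E\|\Phi(U)-\Phi(\hat U)\|_t^{2q}\leq C\int_0^t\E\|U-\hat U\|_r^{2q}\,dr .
\]
By induction,
\[
\E\|\Phi^N(U)-\Phi^N(\hat U)\|_T^{2q}
\leq\frac{(CT)^N}{N!}\,\E\|U-\hat U\|_T^{2q}.
\]
So some iterate of $\Phi$ is a strict contraction, and $\Phi$ has a unique fixed
point $X$ in $\mathcal S_q$. Since $\mathcal S_q\subset\mathcal S_1$, this point
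does not depend on $q$. Put $K=K^X$.

Take $U=X$ in (\ref{growth}). By Gronwall's inequality, the left side at $t=T$
is at most $C(1+\E\|\xi\|^{2q})$. Now (\ref{moments}) follows from
$\|K\|_T\leq\|X\|_T+\|M^X\|_T$ and Lemma \ref{basic}$(a)$, $(b)$. The case $q=1$
is the integrability required in Definition \ref{sol}, and $(i)$--$(iii)$ hold
by construction. Thus $(X,K)$ is a solution.

Finally, let $(\hat X,\hat K)$ be any solution. Then $\hat X\in\mathcal S_1$,
and almost surely $(\hat X,\hat K)$ solves (\ref{SP}) with $m=M^{\hat X}$. By
the uniqueness in step C, $\hat X=\Phi(\hat X)$ and $\hat K=K^{\hat X}$. Hence
$(\hat X,\hat K)=(X,K)$.\hfill$\square$

\begin{remark}
Of the coefficients we used only (\ref{lip}) and the progressive measurability
of $b^U$ and $\sigma^U$. Theorem \ref{main} therefore also holds for the
controlled system of \cite[Section 3]{DM}, in which $b$ and $\sigma$ are jointly
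continuous functions of an additional control variable and satisfy
$(\mathrm H_2)$ uniformly in it. The constant in (\ref{moments}) is the same for
all progressively measurable controls. On the other hand, our argument gives no
rate of convergence for the penalization, which \cite{DM} obtains in the course
of its proof and uses for the control problem.
\end{remark}

\end{document}
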